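# A Runge Phenomenon for Nyström Completion of Wasserstein Distance Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether Nyström completion of a squared Wasserstein distance matrix converges as more columns are computed. We prove that it need not, even with exact distances and exact arithmetic. For randomly rotated copies of one ellipse, the matrix has exponentially decaying singular values, yet the error can grow exponentially in the number of columns with probability tending to one. This can happen when 99% of the columns are computed. Under uniformly random rotations, exponential divergence holds for a dense set of images, and on a fixed $3\times2$ pixel grid the error can exceed any prescribed rate. The multidimensional scaling (MDS) embedding diverges as well. Finally, we show that for the rotated ellipse a least squares fit to the same columns converges exponentially.

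## 1 Introduction

Images and other high-dimensional data are often modeled as probability measures and compared in the Wasserstein metric. Manifold learning methods such as Wassmap [2] then embed the data using the matrix $D_{ij}=\mathrm W_2(\mu_i,\mu_j)^2$. Each entry requires solving a transport problem, so one would like to compute only a few of them.

Rana, Tasissa, Cai, Gavriyelov and Hamm [1] compute $c$ random columns and fill in the rest by the Nyström method, deliberately without rank truncation. Their theory concerns data isometric to a subset of Euclidean space, such as translates of one image. In their experiments on medical images, the error falls steadily as $c$ grows.

For positive semidefinite matrices, extra columns never hurt, and error bounds for uniform sampling are known [3, 4]. Distance matrices are indefinite, and here the literature points both ways. Gisbrecht and Schleif [5, Section 4.2] argue for convergence for all continuous symmetric kernels, working with cell averages in place of sampled columns. Instability has been observed numerically [6, 7, 8], and Nakatsukasa and Park [7] give a $2\times2$ example in which a specially chosen sketch causes an arbitrarily large error. The upper bound of Hamm and Huang [9, Corollary 4.3] contains the norm of a pseudoinverse, which they note may be large. We know of no earlier proof that random column sampling diverges with high probability for a fixed data distribution.

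Here we ask whether the algorithm of [1] converges on independent samples from a fixed law. The answer is no, in three settings.

- For rotations of a thin ellipse with a preferred orientation, the error is at least $e^{\gamma c}$, with an explicit $\gamma>0$ (Theorem 3.5).
- For any finitely supported image with at least two atoms, placed in an arbitrarily faint oval frame and rotated uniformly, the error is again exponential (Theorem 3.6).
- For images on six fixed pixels, the error can grow arbitrarily fast (Theorem 3.7).

The fault lies in the completion formula. For rotated ellipses, the same columns determine $D$ to exponential accuracy (Theorem 3.8).

## 2 Technical background

### 2.1 Optimal transport and MDS

For probability measures with finite second moments, $\mathrm W_2(\mu,\nu)^2$ is the minimum of $\int\|x-y\|^2d\pi$ over couplings $\pi$. A coupling is optimal if and only if it is supported in the subdifferential of a convex function [10, Theorem 2.12]. MDS embeds the data using the leading eigenpairs of $B=-\frac12HDH$, where $H$ is the orthogonal projection onto $\mathbf 1^\perp$.

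An *ellipse* with axes $s>t>0$ is the image $\mathcal E$, under $\operatorname{diag}(s,t)$, of a rotation-invariant planar probability measure with identity covariance. Examples include solid ellipses, elliptical curves and Gaussians. Let $R_\theta$ denote rotation by $\theta$, and let $\Sigma,\Sigma'$ be the covariances of $\mathcal E$ and $R_\theta\mathcal E$. The optimal map between them is the positive definite matrix $A$ with $A\Sigma A=\Sigma'$. Its cost is $2\operatorname{tr}\Sigma-2\|\Sigma^{1/2}\Sigma'^{1/2}\|_*$ [11], and the nuclear norm equals $((s^2+t^2)^2\cos^2\theta+4s^2t^2\sin^2\theta)^{1/2}$. Hence
$$
\mathrm W_2(\mathcal E,R_\theta\mathcal E)^2=g(2\theta),\qquad g(x)=(s+t)^2\big(1+\rho-|1+\rho e^{\mathrm ix}|\big),\qquad \rho=\Big(\frac{s-t}{s+t}\Big)^2 .
$$

We need two properties of $g$. First, $|1+\rho e^{\mathrm ix}|=(1+\rho e^{\mathrm ix})^{1/2}(1+\rho e^{-\mathrm ix})^{1/2}$. So $g$ extends analytically to the vertical strip $|\operatorname{Re}x|<\pi$, and is bounded on bounded subsets of it.

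Second, all Fourier coefficients of $g$ are nonzero, and
$$
\rho^{|j|}(1+|j|)^{-3/2}\lesssim|\hat g(j)|\lesssim\rho^{|j|}.\tag{1}
$$
Indeed, $\hat g(0)>0$ because $g\ge0$ and $g\not\equiv0$. Write $\sqrt{1-u}=1-\sum_{j\ge1}\kappa_ju^j$, where $\kappa_j\asymp j^{-3/2}$ is positive and decreasing. For $j\geq1$, the $j$th coefficient of $|1+\rho e^{\mathrm ix}|$ is $(-\rho)^j(-\kappa_j+\sum_{m\ge1}\kappa_m\kappa_{m+j}\rho^{2m})$. The sum lies between $0$ and $\kappa_j(1-\sqrt{1-\rho^2})$, which gives (1).

### 2.2 Nyström method

Given a set $I$ of $c$ *landmarks*, put $C=D(:,I)$ and call $U=D(I,I)$ the *core*. The Nyström approximation is $CU^\dagger C^\top$. When $U$ is invertible, it interpolates each column of $D$ at the landmarks by a combination of the computed columns.

Interpolation of analytic functions can diverge, as Runge showed for polynomials (see [12]) and Platte and Driscoll for Gaussian radial functions [13]. Our proofs also borrow two classical reasons for a matrix to be singular. One is an oversized zero block, as in the Frobenius–König theorem. The other is a failure of spline nodes and knots to interlace, as in the Schoenberg–Whitney theorem [14].

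We use the following standard tools.

- *Bernstein's approximation theorem* [12, Theorem 8.2]. A function analytic and bounded by $M$ inside the ellipse with foci $\pm u$ and semi-major axis $u\cosh\omega$ is within $O(Me^{-\omega r})$ of a polynomial of degree less than $r$ on $[-u,u]$.
- *McDiarmid's inequality* [15]. If a function of $O(c)$ independent variables changes by $O(1)$ when one variable changes, then it is within $c^{2/3}$ of its mean with probability tending to one.
- *Weyl's inequality*. Singular values satisfy $\sigma_{j+r}(X+Y)\le\sigma_j(X)+\sigma_{r+1}(Y)$.

**Notations.** The data $\mu_1,\dots,\mu_N$ are i.i.d., and $\Delta$ is a deterministic bound on the entries of $D$. By exchangeability we take $I=[c]=\{1,\dots,c\}$, and we write $C_n=D([c+n],I)$. The relative error of an estimate is
$$\operatorname{err}=\|D_{\rm est}-D\|_F/\|D\|_F .$$
"With high probability" (w.h.p.) means with probability tending to one as $c\to\infty$, uniformly over the allowed $N$. Implied constants do not depend on $c$ or $N$.

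## 3 Algorithms

Algorithm 1 is the method of [1]. The pseudocode there prints $U$ in place of $U^\dagger$, and we follow the definition in [1, Section 2.3].

> **Algorithm 1: $\mathrm W_2$-Nyström**
>
> **Input:** measures $\{\mu_i\}_{i=1}^N$ and a column budget $c$.
> 1. Draw a uniformly random $I\subset[N]$ of size $c$ and compute $C=D(:,I)$.
> 2. Set $D_{\rm est}=CU^\dagger C^\top$, where $U=C(I,:)$.
> 3. Set the diagonal of $D_{\rm est}$ to zero and return it.

Algorithm 2 computes the same distances but replaces interpolation by oversampled least squares, a standard remedy in approximation theory [16]. Other stabilized Nyström methods appear in [7, 8].

> **Algorithm 2: $\mathrm W_2$-LS**
>
> **Input:** measures $\{\mu_i\}_{i=1}^N$, a column budget $c$, and $\eta\in(0,1)$.
> 1. Compute $C$ as above, and draw a uniformly random $S\subset I$ of size $\lfloor\eta c\rfloor$.
> 2. Set $D_{\rm est}=D(:,S)\,D(I,S)^\dagger\,C^\top$.
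> 3. Symmetrize $D_{\rm est}$, set its diagonal to zero and return it.

An ill-conditioned core does not by itself cause a large error. For positive semidefinite matrices, the factors $C$ always cancel it. Our first lemma gives a condition that rules out this cancellation.

**Lemma 3.1.** *Let $n\ge1$, $b\ge0$ and $\alpha,\beta>0$. Suppose that with probability at least $1-\varepsilon$,*
$$\operatorname{rank}U\ge c-1,\qquad \sigma_{c-2b-1}(U)\le\beta,\qquad\sigma_{c-b}(C_n)\ge\alpha .$$
*Then for every $N\ge N_0:=c+2n$, with probability at least $1-4\varepsilon$, Algorithm 1 has*
$$\operatorname{err}\ge\frac{\alpha^2}{2\beta\Delta N_0^2}-1 .$$

*Proof.* Put $T=\alpha^2/(\beta N_0)$. We may assume $T>\sqrt c\,\Delta$, since otherwise the bound is negative. Let $J=[c+n]$ and $J'=I\cup\{c+n+1,\dots,N_0\}$. With probability at least $1-2\varepsilon$, the hypotheses hold for both $D(J,I)$ and $D(J',I)$.

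On this event $U$ has $2b+1$ singular values in $(0,\beta]$, so $\sigma_{2b+1}(U^\dagger)\ge1/\beta$. If $X$ has $c$ columns, then $\sigma_{j-b}(XY)\ge\sigma_{c-b}(X)\sigma_j(Y)$ by the max–min principle. Applying this twice gives
$$\|D(J,I)\,U^\dagger D(J',I)^\top\|_2\ge\alpha^2/\beta .$$
This product equals $D_{\rm est}(J,J')$, because the only diagonal positions in $J\times J'$ belong to $UU^\dagger U=U$ and are already zero. So some entry has modulus at least $T$. The landmark rows of $D_{\rm est}$ form $UU^\dagger C^\top$, whose entries have modulus at most $\sqrt c\,\Delta$. Hence the large entry has both indices in $\{c+1,\dots,N_0\}$.

By exchangeability, we may replace this set by a uniformly random $2n$-subset of $[N]\setminus I$. By Markov's inequality, with probability at least $1-4\varepsilon$ over the data, at least half of these subsets contain both indices of such an entry. A given pair of indices lies in the random subset with probability at most $(N_0/N)^2$. Thus $T^2/2\le(N_0/N)^2\|D_{\rm est}\|_F^2$, and $\|D\|_F\le N\Delta$ finishes the proof. ∎

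The rank hypothesis matters because the pseudoinverse ignores exact zeros. For rotation families it follows from analyticity.

**Lemma 3.2.** *Let $x_1,\dots,x_c$ be independent angles with densities, and let $U_{ij}=E_{ij}+\phi(x_i-x_j)+\psi(x_i-x_j)$, where $E$ is a fixed symmetric matrix and $\phi,\psi$ are even and $2\pi$-periodic. Suppose that $\phi$ is real analytic but not a trigonometric polynomial, and that $\psi$ is a trigonometric polynomial on each of finitely many arcs covering the circle. Then $\operatorname{rank}U\ge c-1$ almost surely.*

*Proof.* We show by induction that the leading blocks of even order are almost surely invertible. Fix $x_1,\dots,x_m$ with invertible leading block, starting from $m=0$, and write $(x,y)=(x_{m+1},x_{m+2})$. The Schur complement of this block in the next one has the form
$$\begin{pmatrix}p_1(x)&r(x,y)\\ r(x,y)&p_2(y)\end{pmatrix}.$$
Finitely many lines cut $[0,2\pi]^2$ into open polygons. On each of them these entries are analytic, and $r(x,y)-\phi(x-y)$ is a finite sum of products $u(x)v(y)$.

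If $p_1p_2=r^2$ on a set of positive measure, then this holds throughout one polygon. On some small rectangle, either $r=0$ or $r=\pm\sqrt{|p_1(x)|}\sqrt{|p_2(y)|}$. There the functions $\phi(\cdot-y)$ lie in a finite-dimensional space, and so do all their derivatives in $y$. Hence $\phi$ satisfies a nontrivial linear differential equation with constant coefficients on an interval, and therefore everywhere. Only finitely many of its Fourier coefficients can then be nonzero, a contradiction. ∎

For the next three results, $x_1,x_2,\dots$ are i.i.d. angles whose law $P$ has density $f$ with respect to $dx/2\pi$, where $0<f_-\le f\le f_+<\infty$.

**Lemma 3.3.** *Let $V=(e^{\mathrm ijx_l})_{l\le n,\,|j|\le L}$ and $m=2L+1$. Suppose that $n\to\infty$ and $m/n\to\tau$, with $0<\tau<f_-$ or $f_+<\tau<\infty$. Then $\sigma_{\min(m,n)}(V)\ge e^{-o(n)}$ with probability tending to one.*

*Proof.* First consider the square matrix built from $m$ independent uniform points $z_l$ on the unit circle. Up to phases, the columns of its inverse are the coefficient vectors of the Lagrange polynomials $\prod_{k\ne l}(z-z_k)/(z_l-z_k)$. The norm of such a vector is the root mean square of the polynomial over the $m$th roots of unity.

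When $z$ is one of these roots, or $z=z_l$, the variables $\log|z-z_k|$, $k\neq l$, are i.i.d., centered and subexponential. By Bernstein's inequality and a union bound, all the corresponding sums have modulus at most $m^{2/3}$ with probability tending to one. The inverse then has norm at most $\sqrt m\,e^{2m^{2/3}}$.

If $\tau<f_-$, keep each $x_l$ with probability $f_-/f(x_l)$. The kept points are i.i.d. uniform, and with probability tending to one there are at least $m$. So $V$ contains such a square matrix as a set of rows.

If $\tau>f_+$, generate the $x_l$ from uniform proposals, accepted with probability $f/f_+$. With probability tending to one, the first $m$ proposals include $n$ accepted points. So $V$ is a set of rows of such a square matrix. In both cases the bound passes to $V$. ∎

**Lemma 3.4.** *Let $m/c$ and $M/c$ have finite positive limits, and let $f_+\lim(m/c)<\tau<f_-\lim(M/c)$. For $w\in\mathbb C^m$ put $p_w(x)=\sum_{l\le m}w_l\,g(x-x_l)$. Then w.h.p., for all $w$,*
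$$\Big(\sum_{i\le M}|p_w(x_i)|^2\Big)^{1/2}\ge e^{-o(c)}\max\big\{\|p_w\|_\infty,\ \rho^{\tau c/2}\|w\|\big\}.$$

*Proof.* Choose $\tau'$ strictly between $\tau$ and $f_-\lim(M/c)$, and set $L=\lfloor\tau c/2\rfloor$ and $L'=\lfloor\tau'c/2\rfloor$. Let $\xi$ be the vector of Fourier coefficients $\hat g(j)\sum_lw_le^{-\mathrm ijx_l}$ of $p_w$ with $|j|\le L'$. Using only $|j|\le L$, Lemma 3.3 and (1) give $\|\xi\|\ge\rho^Le^{-o(c)}\|w\|$.

The frequencies beyond $L'$ contribute $O(\sqrt c\,\rho^{L'})\|w\|$ to $p_w$ uniformly, which is exponentially smaller than $\|\xi\|$. Hence $\|p_w\|_\infty\lesssim\sqrt c\,\|\xi\|$. Moreover, Lemma 3.3 with $M$ points and degree $L'$ shows that the left side is at least $e^{-o(c)}\|\xi\|$. ∎

We can now prove divergence. The profile $g$ is least smooth at perpendicular orientations. If most landmarks point in similar directions, the core contains an oversized smooth block and is nearly singular. The remaining rows still contain enough perpendicular images to distinguish the columns.

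**Theorem 3.5.** *Let $\mu_i$ be the ellipse $\mathcal E$ rotated by $x_i/2$ and translated by $a_i$, where the $a_i\in\mathbb R^2$ are bounded, i.i.d. and independent of the angles. Let $A_1,A_2$ be concentric arcs of half-lengths $u,v>0$ with $u+v<\pi$, and suppose that*
$$\gamma^*:=\big(P(A_1)+P(A_2)-1\big)\operatorname{arccosh}\frac{\pi-v}{u}-f_+\log\frac1\rho>0 .$$
*Let $q\in(0,1)$ satisfy $f_+/f_-<(1+q)/(2q)$. Then for every $\gamma<\gamma^*$, Algorithm 1 with $c\le qN$ has $\operatorname{err}\ge e^{\gamma c}$ w.h.p.*

*Proof.* We have $D_{ij}=\|a_i-a_j\|^2+g(x_i-x_j)$, and the first term has rank at most 4. We apply Lemma 3.1 with $b=4$ and $n=\lfloor(1/q-1)c/2\rfloor$. The rank hypothesis follows from Lemma 3.2 after conditioning on the $a_i$.

*The core.* Center the arcs at $0$ and put $\omega=\operatorname{arccosh}((\pi-v)/u)$. For $x\in A_2$, the function $y\mapsto g(x-y)$ is analytic on $|\operatorname{Re}y|<\pi-v$. By Bernstein's theorem it is within $O(e^{-\omega r})$ of a polynomial of degree less than $r$ on $A_1$, uniformly in $x$. So the block of $U$ with rows in $A_2$ and columns in $A_1$ is within $O(ce^{-\omega r})$ of a matrix of rank at most $r+4$.

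Take $r=\lfloor\delta c\rfloor$ with $0<\delta<P(A_1)+P(A_2)-1$. By the law of large numbers, w.h.p. the rows outside $A_2$ and the columns outside $A_1$ number at most $c-r-14$ in total. Thus $U$ is within $O(ce^{-\omega r})$ of a matrix of rank at most $c-10$, and
$$\sigma_{c-9}(U)\lesssim ce^{-\omega\delta c}.$$

*The columns.* Since $(c+n)/c\to(1+q)/(2q)$, Lemma 3.4 applies with $m=c$, $M=c+n$ and any $\tau$ slightly larger than $f_+$. Together with Weyl's inequality it gives
$$\sigma_{c-4}(C_n)\ge\rho^{\tau c/2}e^{-o(c)}.$$

Lemma 3.1 yields $\operatorname{err}\ge\exp\big((\omega\delta-\tau\log(1/\rho)-o(1))c\big)-1$. We can choose $\delta$ and $\tau$ to bring this rate arbitrarily close to $\gamma^*$. ∎

For other images, neither thinness nor a preferred orientation is needed.

**Theorem 3.6.** *Let $\nu$ be a finitely supported probability measure in the unit disc with at least two atoms. Let $\mathcal E$ be the image under $\operatorname{diag}(s,t)$ of the uniform measure on the circle of radius $\sqrt2$, where $s>t$ and $t^2\ge3s$. For any $\lambda\in(0,1)$, put $\mu=(1-\lambda)\nu+\lambda\mathcal E$ and $\mu_i=R_{\theta_i}\mu$, with $\theta_i$ i.i.d. uniform. There are $q,\gamma>0$ such that Algorithm 1 with $c\le qN$ has $\operatorname{err}\ge e^{\gamma c}$ w.h.p.*

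*Proof.* We first show that the image and the frame are transported separately. The optimal map $A$ from $\mathcal E$ to $R_\theta\mathcal E$ has eigenvalues in $[t/s,s/t]$, since $A\Sigma A=\Sigma'$. An optimal plan from $\nu$ to $R_\theta\nu$ has a convex 1-Lipschitz potential $\varphi$, which we normalize by $\varphi(0)=1+s/t$. Then $\varphi(x)>\frac12\langle Ax,x\rangle$ on the unit disc. The reverse inequality holds on the frame, where $\|x\|\ge\sqrt2\,t>4s/t$. The mixture of the two plans is therefore supported in the subdifferential of the maximum of these two convex functions, and is optimal. Consequently
$$D_{ij}=\text{const}+\lambda g(2\theta_i-2\theta_j)-2(1-\lambda)h(\theta_i-\theta_j),\qquad h(\theta)=\max_\pi\int\langle x,R_\theta y\rangle\,d\pi,\tag{2}$$
where $\pi$ ranges over the couplings of $\nu$ with itself.

The function $h$ is the support function of a polygon, possibly a segment. At $\theta=0$ the identity coupling is the unique maximizer, and other couplings exist. So $h$ has a nonempty finite set $Z$ of breakpoints, and $0\notin Z$. Between breakpoints it is a *sinusoid*, meaning a combination of $\cos\theta$ and $\sin\theta$. Across $\zeta\in Z$ the sinusoid changes by a nonzero multiple of $\sin(\theta-\zeta)$. Lemma 3.2 now gives the rank hypothesis of Lemma 3.1.

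Put $k=|Z|$, $\delta=e^{-k-1}/7$, $r=\lfloor\delta c/10\rfloor$ and $G_{ij}=h(\theta_i-\theta_j)$. Call the points $\theta_j+\zeta$, with $j\le c$ and $\zeta\in Z$, *knots*. By (1), the first two terms of (2) together are entrywise within $O(\rho^r)$ of a matrix of rank at most $2r+1$.

*The core.* Divide the circle into $c$ equal arcs. For large $c$, an arc and its translates by $-\zeta$, $\zeta\in Z$, are disjoint. So the probability that it contains exactly three landmarks and no knot tends to $e^{-k-1}/6$. By McDiarmid's inequality, w.h.p. there are at least $\delta c$ such arcs.

On each of these arcs every column of $G(I,I)$ is a sinusoid, so the three corresponding rows are dependent. Hence $\operatorname{rank}G(I,I)\le(1-\delta)c$. With $b=3r+1$ we have $c-2b-1>(1-\delta)c+2r+1$ for large $c$, and so
$$\sigma_{c-2b-1}(U)\lesssim c\rho^r .$$

*The columns.* Fix $\zeta\in Z$, and put $u_j=\theta_j+\zeta$, $w=\epsilon/c$ and $n=Mc$. Call $j\le c$ *good* if no other knot is within $4w$ of $u_j$, and each of the arcs
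$$u_j+(-2w,-w),\qquad u_j+(w,2w),\qquad u_j+(3w,4w)$$
contains one of $\theta_{c+1},\dots,\theta_{c+n}$. For large $c$, the probability that $j$ is not good is at most $2k\epsilon+3e^{-M\epsilon/2\pi}$. Choose $\epsilon$, and then the integer $M$, to make this less than $\delta/20$. The points $u_j$ with $j$ good are $4w$-separated, so moving one angle changes their number by $O(1)$. Thus w.h.p. at least $c-r$ indices are good.

For good $j$, choose data angles $t_1,t_2,t_3$ in its three arcs. The functional
$$p\mapsto\sin(t_3-t_2)\,p(t_1)-\sin(t_3-t_1)\,p(t_2)+\sin(t_2-t_1)\,p(t_3)$$
annihilates sinusoids, and hence every landmark column of $G$ except the $j$th. On that column it is a fixed nonzero multiple of $\sin(t_3-t_2)\sin(u_j-t_1)\gtrsim c^{-2}$. These functionals form a matrix of norm at most $\sqrt{3c}$, so $\sigma_{c-r}(G([c+n],I))\gtrsim c^{-5/2}$. By Weyl's inequality, $\sigma_{c-b}(C_n)\gtrsim c^{-5/2}$.

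Lemma 3.1 gives the result with $q=1/(2M+1)$ and any $0<\gamma<\frac\delta{10}\log\frac1\rho$. ∎

Letting $\lambda\to0$ and rescaling shows that the images with this property are dense in $\mathrm W_2(\mathbb R^2)$. Rotated images do not share a pixel grid, however, so we treat a fixed grid separately.

**Theorem 3.7.** *For every $F:\mathbb N\to\mathbb R$ there is a law on the probability measures on $\{0,1\}\times\{-1,0,1\}$ for which Algorithm 1 with $N\ge401c$ has $\operatorname{err}\ge F(c)$ w.h.p.*

*Proof.* We will choose scales with $\ell_1=1/16$ and $0<\ell_{k+1}\le\ell_k/4$, and then $\lambda\in(0,1)$. Given independent fair bits $\xi_k\in\{0,1\}$, put
$$x=\sum_{k\text{ odd}}\xi_k\ell_k,\qquad y=\sum_{k\text{ even}}\xi_k\ell_k,\qquad z=x+y\le\tfrac1{12}.$$
Independently, choose one of two types of image.

- Type A has probability $9/10$. Each pixel row has mass $1/3$, and the three right-hand pixels have masses $(1+\lambda)x$, $\frac13-\lambda x$ and $y$.
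- Type B has probability $1/10$. All mass is in the middle row, and its right-hand pixel has mass $\frac13+z$.

The squared distances are
$$\text{AA: }(1+2\lambda)|x-x'|+|y-y'|,\qquad\text{AB: }|z-z'|+\tfrac23,\qquad\text{BB: }|z-z'| .$$
For equal types, transport within rows attains the lower bound given by total variation. For different types, every coupling has vertical cost $2/3$, and the least horizontal cost is $|z-z'|$. We may take $\Delta=1$.

*The rank.* Suppose there are at least two landmarks of each type. Then $\det U$ is a polynomial in $\lambda$ with leading coefficient $\det(2|x_i-x_j|)_{\rm A}\det(|z_i-z_j|)_{\rm B}$. For $t_1<\dots<t_k$ with $k\ge2$,
$$\big|\det(|t_i-t_j|)\big|=2^{k-2}(t_k-t_1)\prod_{i<k}(t_{i+1}-t_i),$$
so this coefficient is almost surely nonzero. By Fubini's theorem, for any choice of scales we can fix one $\lambda$ such that, for every $c$, the core is almost surely invertible on this event.

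*The core.* Define $m$ by $c/16<2^m\le c/8$. Discarding all bits after the first $2m$ changes the AA entries by at most $4\ell_{2m+1}$. It leaves at most $2^m$ values for each of $x$ and $y$, so the modified AA block has rank at most $c/4$. W.h.p. at most $c/8$ landmarks have type B. Hence $\sigma_j(U)\le4c\,\ell_{2m+1}$ for all $j>c/2$.

*The columns.* Let $n=200c$, and call the type B images among $\mu_{c+1},\dots,\mu_{c+n}$ *probes*. W.h.p. there are at least $19c$ of them. Condition on the types, and sort the landmarks and probes by $z$. Call a landmark *good* if its predecessor and its next two successors are probes, and the first $2m$ bits of these four images form four distinct strings.

The order is uniformly random, so the first condition fails with probability at most $3/20+o(1)$. The number of failures concentrates by McDiarmid's inequality. The expected number of pairs sharing their first $2m$ bits is at most $(201c)^24^{-m}=O(1)$, and each pair affects $O(1)$ landmarks. So w.h.p. all but at most $b=\lfloor c/5\rfloor$ landmarks are good.

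In a probe row with $z=t$, column $j$ equals $|t-z_j|$ plus a constant. For a good landmark with probes $t_1<z_j<t_2<t_3$, consider
$$p\mapsto(t_3-t_2)p(t_1)-(t_3-t_1)p(t_2)+(t_2-t_1)p(t_3).$$
It annihilates all other columns, which are affine on $[t_1,t_3]$. Values of $z$ with different initial strings are at least $\frac23\ell_{2m}$ apart, so on column $j$ it equals $2(t_3-t_2)(z_j-t_1)\ge\frac89\ell_{2m}^2$. As in the previous proof, $\sigma_{c-b}(C_n)\ge\ell_{2m}^2/(2\sqrt c)$.

Since $c-2b-1>c/2$ for large $c$, Lemma 3.1 gives, w.h.p.,
$$\operatorname{err}\ge\frac{\ell_{2m}^4}{32\cdot401^2\,c^4\,\ell_{2m+1}}-1 .$$
The probability estimates do not depend on the scales. Each $m$ corresponds to finitely many $c$, so we can choose $\ell_{2m+1}$ recursively to make the right side exceed $F(c)$. ∎

Finally, we return to the ellipse and show that the computed columns are sufficient.

**Theorem 3.8.** *Let $\mu_i=R_{x_i/2}\mathcal E$ for any ellipse $\mathcal E$, where the $x_i$ are i.i.d. with density $0<f_-\le f\le f_+<\infty$. Let $0<\eta<f_-/f_+$. For every $\gamma<\frac12\eta f_-\log\frac1\rho$ and all $N\ge c$, Algorithm 2 satisfies $\max_{i,j}|(D_{\rm est}-D)_{ij}|\le e^{-\gamma c}$ w.h.p.*

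*Proof.* Take $S=[m]$ with $m=\lfloor\eta c\rfloor$. Let $0<\tau_0<\eta f_-$ and $L=\lfloor\tau_0c/2\rfloor$. By Lemma 3.3, w.h.p. every angle $y$ admits $w\in\mathbb C^m$ with $\|w\|\le e^{o(c)}$ and $\sum_lw_le^{-\mathrm ijx_l}=e^{-\mathrm ijy}$ for all $|j|\le L$. By (1),
$$\|p_w-g(\cdot-y)\|_\infty\le\epsilon:=\rho^Le^{o(c)}.$$

Step 2 estimates the column with angle $y$ by $p_{\hat w}$, where $\hat w$ is the least squares fit on the landmarks. There, $p_{\hat w-w}$ is an orthogonal projection of $g(\cdot-y)-p_w$, so its Euclidean norm is at most $\sqrt c\,\epsilon$. Lemma 3.4 with $M=c$ gives $\|p_{\hat w-w}\|_\infty\le e^{o(c)}\epsilon$. Step 3 does not increase the largest entrywise error, and $\tau_0$ can be taken arbitrarily close to $\eta f_-$. ∎

## 4 Examples

### 4.1 Fixed sample budget

Take an ellipse with $s/t=20$, and let five sixths of the images lie within $45^\circ$ of the horizontal. Precisely, let $f=5/3$ on $|x|\le\pi/2$ and $f=1/3$ elsewhere. With $u=\pi/3$ and $v=\pi/2$ in Theorem 3.5,
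$$\gamma^*=\frac7{18}\operatorname{arccosh}\frac32-\frac{10}3\log\frac{21}{19}=0.0406\ldots$$
Also $f_+/f_-=5<11/2$, so $q=1/10$ is allowed. With at most 10% of the columns, the relative error therefore exceeds $e^{c/25}$ w.h.p. Yet by (1), $D$ is entrywise within $O(\rho^{c/2})=O(e^{-c/10})$ of a matrix of rank $c$.

No fixed fraction $q<1$ of the columns is safe. Take $f=1+\epsilon\cos x$ with $\epsilon>0$ so small that $f_+/f_-<(1+q)/(2q)$. The half circle centered at $0$ has probability $\frac12+\frac\epsilon\pi$. So the first term of $\gamma^*$ is positive when $u=v$ is close to $\pi/2$, while the second term tends to zero as $s/t\to\infty$. A sufficiently thin ellipse then gives an error exponential in $N$ at $c=\lfloor qN\rfloor$.

### 4.2 Embedding stability

Double centering does not remove the error. The proof of Lemma 3.1 produces an entry $(D_{\rm est})_{ij}$ of modulus at least $T=\alpha^2/(\beta N_0)$, while the entries of the first row have modulus at most $\sqrt c\,\Delta$. Test $B_{\rm est}=-\frac12HD_{\rm est}H$ on $e_i-e_j$ if that entry is positive, and on $e_i+e_j-2e_1$ if it is negative. This gives
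$$\lambda_{\max}(B_{\rm est})\ge\tfrac16\big(T-4\sqrt c\,\Delta\big).$$
In the examples above with $c=\lfloor qN\rfloor$, the norm of the MDS embedding is thus exponential in $N$.

This can happen arbitrarily close to the Euclidean setting of [1]. In the 10% example, take the $a_i$ uniform in the unit disc and write $D=D^0+E$, with $D^0_{ij}=\|a_i-a_j\|^2$. Apply the law of large numbers to the vectors $(1,a_i,\|a_i\|^2)$. W.h.p., $D^0$ has rank 4, bounded incoherence and $\sigma_4(D^0)\gtrsim N$, and the matrix $Y$ of centered points $a_i$ has $\|Y^\dagger\|_2\lesssim N^{-1/2}$. Also $\|E\|_2\le2(s-t)^2N$.

Shrinking the ellipse at fixed $s/t$ therefore ensures both noise hypotheses of [1, Theorem 3.1], namely $\|E\|_2\le\sigma_4(D^0)/3$ and $\|Y^\dagger\|_2\|E\|_2^{1/2}\le1/\sqrt2$. Its conclusion would bound the norm of the embedding by $O(N^{3/2})$. That stability bound consequently fails for the untruncated algorithm. The estimate used in its proof, [9, Remark 4.7], concerns a core truncated to the rank of $D^0$. Exact recovery of noiseless Euclidean data is unaffected.

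## 5 Conclusion

Untruncated Nyström completion is not a consistent estimator of Wasserstein distance matrices. Exponential spectral decay, closeness to Euclidean data, uniform orientations and a fixed pixel grid each fail to guarantee convergence. For rotated ellipses, least squares gives exponential convergence with no further transport computations.

These results are asymptotic, and we do not claim that the exponents are sharp. They concern the exact pseudoinverse, whereas numerical software applies a small cutoff, and they do not contradict the experiments of [1]. It remains open whether Algorithm 1 converges for nearly circular ellipses, or for pixel images whose intensities have a smooth joint density.

## References

[1] M. Rana, A. Tasissa, H. Cai, Y. Gavriyelov and K. Hamm, "Recovering Wasserstein distance matrices from few measurements," arXiv:2509.19250, 2025.

[2] K. Hamm, N. Henscheid and S. Kang, "Wassmap: Wasserstein isometric mapping for image manifold learning," *SIAM J. Math. Data Sci.*, 2023.

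[3] C. Williams and M. Seeger, "Using the Nyström method to speed up kernel machines," *Advances in Neural Information Processing Systems* 13, 2001.

[4] A. Gittens, "The spectral norm error of the naive Nyström extension," arXiv:1110.5305, 2011.

[5] A. Gisbrecht and F.-M. Schleif, "Metric and non-metric proximity transformations at linear costs," arXiv:1411.1646, 2014.

[6] D. Cai, J. Nagy and Y. Xi, "Fast deterministic approximation of symmetric indefinite kernel matrices with high dimensional datasets," *SIAM J. Matrix Anal. Appl.*, 2022.

[7] Y. Nakatsukasa and T. Park, "Randomized low-rank approximation for symmetric indefinite matrices," *SIAM J. Matrix Anal. Appl.*, 2023.

[8] Y. Chen, Y. Nakatsukasa, A. Narendran and T. Park, "Nyström method for symmetric indefinite matrices," arXiv:2608.20531, 2026.

[9] K. Hamm and L. Huang, "Perturbations of CUR decompositions," *SIAM J. Matrix Anal. Appl.*, 2021.

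[10] C. Villani, *Topics in Optimal Transportation*, AMS, 2003.

[11] M. Gelbrich, "On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces," *Math. Nachr.*, 1990.

[12] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[13] R. Platte and T. Driscoll, "Polynomials and potential theory for Gaussian radial basis function interpolation," *SIAM J. Numer. Anal.*, 2005.

[14] I. J. Schoenberg and A. Whitney, "On Pólya frequency functions III," *Trans. Amer. Math. Soc.*, 1953.

[15] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[16] A. Cohen, M. Davenport and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, 2013.
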